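# Characterization and recognition of the images of compact convex sets under linear ratios

Claude

*Autonomous unpublished manuscript*

**Abstract:** Image space algorithms for the sum of linear ratios problem explore the set of values taken by $p$ linear ratios. We ask which sets can occur. For two ratios, inequalities between products of slopes characterize both the images of compact convex sets and the Hausdorff limits of images of polytopes. No bounded number of points suffices for this test. We also give a polynomial-time algorithm that decides whether the image of some polytope under two ratios contains given rational points and avoids given rational rectangles. For three ratios this question is NP-hard. It is also NP-hard to recognize the images of compact convex sets under three ratios among finite unions of sets defined by quadratic inequalities.

**Keywords:** sum of linear ratios; image space; generalized convexity; cyclic inequalities; computational complexity

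**Mathematics Subject Classification:** 90C32, 52A30, 90C60

## 1. Introduction

Let $D\subset\mathbb R^n$ be a nonempty polytope, and let $f_i,d_i$ be affine functions with $d_i>0$ on $D$. The sum of linear ratios problem is

$$(\mathrm{FP}):\qquad \min_{x\in D}\ \sum_{i=1}^p r_i(x),\qquad r_i(x)=\frac{f_i(x)}{d_i(x)},\quad p\ge2 .$$

With $r=(r_1,\dots,r_p)$, it minimizes a linear function over the *image set* $r(D)\subset\mathbb R^p$. Li, Wang and Zhao [1] solve it by enclosing this set in a rectangle, subdividing the rectangle and discarding pieces. This suggests a question: **which sets can be image sets?**

We use three classes, in which $n$ and the ratios are arbitrary.

- $\mathcal P_p$ consists of the sets $r(D)$ with $D$ a nonempty polytope.
- $\mathcal C_p$ consists of the sets $r(D)$ with $D$ nonempty, compact and convex.
- $\mathcal L_p$ consists of the compact Hausdorff limits of members of $\mathcal P_p$.

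Approximation by inscribed polytopes gives $\mathcal P_p\subseteq\mathcal C_p\subseteq\mathcal L_p$.

Earlier work falls into several groups. With a common denominator, the image is convex by the transformation of Charnes and Cooper [2]. Falk and Palocsay [3] and Phuong and Tuy [4] designed methods that work in the image space. Kornbluth and Steuer [5], Choo and Atkins [6], and Stanojević and Stanojević [7] studied efficient solutions and Pareto fronts. In approximation theory, it is well known that generalized rational functions are joined by monotone paths and satisfy a Kolmogorov criterion [8]. In computer vision, a generic pair of linear ratios on $\mathbb R^3$ is a two-slit camera [9]. These works start from given ratios. We know of no earlier necessary and sufficient condition for a prescribed set to be an image.

Our results are as follows. First, for every $p$, membership in $\mathcal C_p$ is equivalent to the existence of weights that satisfy a condition on pairs of points. Second, for $p=2$ we eliminate the weights and characterize $\mathcal C_2$ and $\mathcal L_2$ by inequalities between slopes. For a member of $\mathcal C_2$, these also give the least possible variation of $d_1/d_2$. Third, we ask whether a finite record of attained points and empty rectangles can come from an instance of (FP). This is decidable in polynomial time for $p=2$ and NP-hard for every fixed $p\ge3$. Fourth, for fixed $p\ge3$, membership in $\mathcal C_p$ and in $\mathcal L_p$ is NP-hard even when the whole set is described by quadratic inequalities. Finally, for every $k$ we construct a polygon outside $\mathcal L_2$ in which no $k$ points reveal the obstruction.

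The passage from cyclic inequalities to a potential is the classical device of Rockafellar [10] and Afriat [11]. The nearest-point argument in Theorem 1 is of Kolmogorov type [8].

Section 2 proves the characterizations. Section 3 contains the algorithm and the hardness results. Examples are given in Section 4, an application in Section 5, and conclusions in Section 6.

## 2. Weighted hulls and equivalent descriptions of image sets

Let $V$ be a finite nonempty list of points of $\mathbb R^p$, with a weight $w(a)\in(0,\infty)^p$ for each entry $a$. Its *weighted hull* is

$$H(V,w)=\left\{\left(\frac{\sum_a\lambda_aw_i(a)a_i}{\sum_a\lambda_aw_i(a)}\right)_{i=1}^p:\ \lambda\ge0,\ \sum_a\lambda_a=1\right\}.$$

This set belongs to $\mathcal P_p$, contains $V$, and lies in every rectangle containing $V$. (Rectangles are closed, axis-parallel and possibly degenerate.) We call the weighted hull of two points an *arc*.

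If $a=r(x^a)$ with $x^a\in D$, and $w_i(a)=d_i(x^a)$, then

$$H(V,w)=r(\operatorname{conv}\{x^a:a\in V\})\subseteq r(D).\tag{1}$$

Multiplying a vector $w(a)$ by a positive number does not change the hull. We therefore normalize $w_p=1$.

**Theorem 1.** A nonempty compact set $S\subset\mathbb R^p$ belongs to $\mathcal C_p$ if and only if there are $L\ge1$ and $w:S\to[1/L,L]^p$ such that $H(\{a,b\},w)\subseteq S$ for all $a,b\in S$. In that case $2p-1$ variables suffice.

**Proof.** Necessity follows from (1) by choosing a preimage of each point.

For sufficiency, normalize $w_p=1$, increasing $L$ if needed. Let $K$ be the closed convex hull of the points $(u,v)$ with $u_i=w_i(b)b_i$ and $v_i=w_i(b)$, where $b\in S$. It is compact and lies in the hyperplane $v_p=1$. The ratios $r_i=u_i/v_i$ satisfy $S\subseteq r(K)$.

Let $o\notin S$, and let $a$ be a point of $S$ nearest to $o$ in the Euclidean norm. The arc from $a$ to any $b\in S$ lies in $S$, and its initial velocity has coordinates $w_i(b)(b_i-a_i)/w_i(a)$. Hence

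$$\sum_i\frac{a_i-o_i}{w_i(a)}\,w_i(b)(b_i-a_i)\ge0 .$$

Adding $\sum_i(a_i-o_i)^2w_i(b)/w_i(a)$ shows that

$$\sum_i\frac{a_i-o_i}{w_i(a)}\,(u_i-o_iv_i)\ge L^{-2}\|a-o\|^2>0$$

at the generators of $K$, and therefore on $K$. The left side vanishes wherever $r=o$. Thus $o\notin r(K)$. ⋄

For the rest of this section let $p=2$, and write $w=(\theta,1)$.

**Definition 1.** A *quadrant* with apex $o$ is one of the four closed sets
$$\{\omega:\pm(\omega_1-o_1)\ge0,\ \pm(\omega_2-o_2)\ge0\}.$$
A *step* from $a$ to $b$ is a triple $(a,Q,b)$, where $Q$ is a quadrant, $a,b\notin Q$, and $(b_1,a_2)$ is interior to $Q$. Its *gain* is

$$\kappa(a,Q,b)=\frac{(a_1-o_1)(b_2-o_2)}{(a_2-o_2)(b_1-o_1)}=\frac{\operatorname{slope}(o,b)}{\operatorname{slope}(a,o)} .$$

The apex of a step is interior to the rectangle spanned by $a$ and $b$, so the gain is positive.

**Lemma 1.** Let $Q$ be a quadrant disjoint from $V$. Then $H(V,\theta)$ misses $Q$ if and only if

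$$\theta(b)<\kappa(a,Q,b)\,\theta(a)\tag{2}$$

for every step $(a,Q,b)$ with $a,b\in V$.

**Proof.** Translations and reflections of the coordinates commute with weighted hulls and preserve gains. So assume $Q=\{\omega\le0\}$. The hull meets $Q$ exactly when the convex hull of the points $v(a)=(\theta(a)a_1,a_2)$ does. Moving a common point in the direction $(-1,-1)$ shows that this happens exactly when some segment $[v(a),v(b)]$ meets $Q$.

Neither endpoint lies in $Q$, so the endpoints of such a segment can be labelled with $b_1\le0<b_2$ and $a_2\le0<a_1$. A segment with these signs meets $Q$ exactly when some $s>0$ satisfies

$$\theta(a)a_1\le s\,\theta(b)|b_1|,\qquad sb_2\le|a_2|.$$

This holds if and only if $b_1<0$, $a_2<0$ and $\theta(b)\ge\kappa(a,Q,b)\theta(a)$. ⋄

The four minimal quadrants containing a rectangle are said to be *attached* to it.

**Lemma 2.** If a member of $\mathcal P_2$ misses a rectangle, then it misses one of the attached quadrants.

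**Proof.** Let the rectangle be $[\alpha_1,\beta_1]\times[\alpha_2,\beta_2]$. On the convex set $\{x\in D:\alpha_2\le r_2(x)\le\beta_2\}$, the continuous function $r_1$ avoids $[\alpha_1,\beta_1]$. After a reflection, $r_1>\beta_1$ there. Then $r_2$ avoids $[\alpha_2,\beta_2]$ on the convex set $\{x\in D:r_1(x)\le\beta_1\}$. After another reflection, $r_2>\beta_2$ there. So the image misses $\{\omega\le\beta\}$. ⋄

The next lemma is the standard criterion for difference constraints, in multiplicative form.

**Lemma 3.** A finite system of inequalities (2) has a positive solution if and only if the product of the gains around every simple cycle of its steps exceeds $1$. For rational gains, one can decide this and find a solution in polynomial time.

**Proof.** Necessity follows by multiplication. Conversely, multiply all gains by a number $\rho<1$ so close to $1$ that all cycle products remain at least $1$. Let $\theta(b)$ be the least modified product along a path ending at $b$, including the empty path. Then $\theta(b)\le\rho\kappa\theta(a)<\kappa\theta(a)$ for every step.

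Suppose that there are $N$ points and that $\Delta$ is the product of the denominators of the gains. A simple cycle product exceeding $1$ is at least $1+1/\Delta$, so $\rho=1-1/(2N\Delta)$ works. The Bellman–Ford algorithm, with products in place of sums, either finds $\theta$ or detects a modified cycle product below $1$. In the latter case the system has no solution. ⋄

**Definition 2.** Let $S\subset\mathbb R^2$ be nonempty and compact. A quadrant is *free* if it misses $S$. A *chain* is a sequence of steps
$$(a^0,Q_1,a^1),\ \dots,\ (a^{k-1},Q_k,a^k)$$
with all $a^j\in S$ and all $Q_j$ free. Its gain is the product of the gains of its steps, and a single point is a chain of gain $1$. The chain is *closed* if $k\ge1$ and $a^k=a^0$. Let $\Lambda(S)$ be the supremum of the reciprocals of the gains of all chains.

A free quadrant has positive distance from $S$. It can therefore be *enlarged* to a free translate that contains it in its interior. Enlargement strictly lowers the gain of every step through the quadrant. Indeed, in the coordinates of Lemma 1, moving the apex to $(\epsilon,\epsilon)$ changes the gain to

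$$\frac{(a_1-\epsilon)(b_2-\epsilon)}{(|a_2|+\epsilon)(|b_1|+\epsilon)}.$$

**Theorem 2.** Let $S\subset\mathbb R^2$ be nonempty and compact, and consider the condition

(Q) every point outside $S$ lies in a free quadrant.

(i) $S\in\mathcal L_2$ if and only if (Q) holds and every closed chain has gain greater than $1$.

(ii) $S\in\mathcal C_2$ if and only if (Q) holds and $\Lambda(S)<\infty$. In that case

$$\Lambda(S)=\min\ \frac{\max_D(d_1/d_2)}{\min_D(d_1/d_2)},$$

where the minimum is over all representations $S=r(D)$ with $D$ compact and convex. It is attained with three variables.

**Proof.** (i) Suppose that $S_\nu\in\mathcal P_2$ converge to $S$. Given $o\notin S$, take a small square centred at $o$ that misses $S$. By Lemma 2, one of its attached quadrants misses infinitely many $S_\nu$. The interior of that quadrant misses $S$ and contains a quadrant with apex $o$. This proves (Q).

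Given a closed chain of $S$, keep its quadrants and approximate its points by points of $S_\nu$. For large $\nu$ this is a closed chain of $S_\nu$. Its gain exceeds $1$, by (1) and Lemma 1. So every closed chain of $S$ has gain at least $1$. Applying this after enlarging one quadrant gives strict inequality.

Conversely, assume both conditions and fix $\epsilon>0$. Choose a finite $\epsilon$-net $V\subseteq S$ and a rectangle $\Omega\supseteq S$. By (Q), enlargement and compactness, finitely many free quadrants cover
$$\{\omega\in\Omega:\operatorname{dist}(\omega,S)\ge\epsilon\}.$$
Lemmas 1 and 3 give weights for which $H(V,\theta)$ misses all of them. This hull contains $V$ and lies in $\Omega$, so its Hausdorff distance from $S$ is at most $\epsilon$.

(ii) Let $S=r(D)$ with $D$ compact and convex. Then (Q) holds by (i). Take the weights from (1), so that $\theta$ is the value of $d_1/d_2$ at a preimage. By Lemma 1, a chain from $a$ to $b$ has gain at least $\theta(b)/\theta(a)$. Hence $\Lambda(S)$ is at most the displayed quotient.

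Conversely, assume (Q) and $\Lambda(S)<\infty$. Let $\theta(b)\in[1/\Lambda(S),1]$ be the infimum of the gains of chains ending at $b$. Then $\theta(b)\le\kappa(a,Q,b)\theta(a)$ for every step in $S$ through a free quadrant, and enlargement makes the inequality strict. By Lemma 1 and (Q), all arcs lie in $S$. The construction in Theorem 1 now gives a representation in three variables with $1/\Lambda(S)\le d_1/d_2\le1$. ⋄

## 3. Recognition algorithm and computational complexity

An image space algorithm collects two kinds of facts about $r(D)$. A feasible solution gives a point of the image, and an infeasible relaxation gives a rectangle that misses the image.

**Definition 3.** A *record* consists of a finite nonempty set $V\subset\mathbb Q^p$ and finitely many rectangles with rational vertices. It is *consistent* if some member of $\mathcal P_p$ contains $V$ and misses all the rectangles.

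By (1), a record is consistent exactly when some $H(V,w)$ misses its rectangles. All input numbers are encoded in binary.

### 3.1. Reduction of rectangles to quadrants

Let $p=2$. By Lemma 2, we must choose an attached quadrant for each of the $M$ rectangles. We will reduce the $4^M$ choices to at most $M+1$.

Call an attached quadrant *available* if it misses $V$. If two adjacent quadrants are available, their union is a closed axis-parallel half-plane containing the rectangle. Every weighted hull of $V$ misses this half-plane, so the rectangle is redundant.

The only other case with more than one available quadrant has exactly two opposite ones. Call such a rectangle *ambiguous*. After possibly reflecting the second coordinate, the complement of the union of the two quadrants is

$$\{\omega_1<\alpha_1,\ \omega_2<\alpha_2\}\ \cup\ \{\omega_1>\beta_1,\ \omega_2>\beta_2\}.\tag{3}$$

The set $V$ meets both parts, since otherwise a third quadrant would be available.

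Fix points $a^-,a^+\in V$ with least and greatest first coordinate. For every ambiguous rectangle, they lie in different parts of (3). Exactly one of the two available quadrants, say $Q$, makes $(a^-,Q,a^+)$ a step. We call its gain the *threshold* of the rectangle, and denote the other quadrant by $Q'$.

### 3.2. Recognition algorithm for two ratios (Algorithm RA)

**Step 0.** Find the available quadrants. If some rectangle has none, report inconsistency and stop. Delete the rectangles that have two adjacent available quadrants.

**Step 1.** Let $T$ consist of $0$ and the thresholds of the ambiguous rectangles.

**Step 2.** For each $t\in T$, select one quadrant per rectangle. For an ambiguous rectangle, select $Q$ if its threshold exceeds $t$, and $Q'$ otherwise. For any other rectangle, select its only available quadrant. Apply Lemma 3 to the system (2) for the selected quadrants. If it has a solution $\theta$, return the instance defining $H(V,\theta)$ and stop.

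**Step 3.** Report inconsistency.

### 3.3. Correctness and running time

**Theorem 3.** For $p=2$, Algorithm RA decides in polynomial time whether a record is consistent. If so, it returns an instance of (FP) that realizes the record.

**Proof.** A returned instance realizes the record, by Lemma 1.

Conversely, suppose that $H(V,\theta)$ misses all the rectangles. By Lemma 2, it misses an available quadrant of each. Put $q=\theta(a^+)/\theta(a^-)$, and let $t$ be the largest element of $T$ with $t\le q$.

Consider an ambiguous rectangle with threshold $\tau$. If $\tau\le t$, then $\tau\le q$, so the arc from $a^-$ to $a^+$ meets $Q$. The hull must therefore miss $Q'$. If $\tau>t$, then $\tau>q$, so the arc misses $Q$. It is connected and joins the two parts of (3), so it meets $Q'$. The hull must therefore miss $Q$.

Thus $\theta$ solves the system formed for this $t$. There are at most $M+1$ systems, each with at most $M|V|^2$ inequalities. ⋄

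### 3.4. Computational complexity for three ratios

We reduce from Subset Product, which is NP-complete [12, problem SP14]. Given positive integers $c_1,\dots,c_m,B$, it asks for $J\subseteq\{1,\dots,m\}$ with $\prod_{j\in J}c_j=B$. We may assume that $c_1=1$ and that $B$ divides $C=\prod_jc_j$. Put $B'=C/B$. For a solution $J$, define

$$P_j=\prod_{l\le j,\ l\in J}c_l,\qquad P'_j=\prod_{l\le j,\ l\notin J}c_l\qquad(0\le j\le m).$$

It suffices to treat $p=3$, since zero coordinates can be appended.

Write $g_X(\lambda)=X\lambda/(1-\lambda+X\lambda)$. If $X=w_1(b)/w_1(a)$ and $Y=w_2(b)/w_2(a)$, then the arc from $a$ to $b$ consists of the points

$$\bigl(a_1+(b_1-a_1)g_X(\lambda),\ \ a_2+(b_2-a_2)g_Y(\lambda),\ \ a_3+(b_3-a_3)\lambda\bigr),\qquad0\le\lambda\le1.\tag{4}$$

We call $X,Y$ the *weight quotients* of the pair $(a,b)$. Put $a^j=(j,j,j)$ for $0\le j\le m$.

**Theorem 4.** For every fixed $p\ge3$, deciding the consistency of a record is NP-hard.

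**Proof.** Put $h(X)=X/(1+X)$ and $\rho=1-1/(4mC)$, and take $V=\{a^0,\dots,a^m\}$. All rectangles are taken inside $[0,m]^3$. For each $1\le j\le m$, use the three rectangles in the plane $\omega_3=j-\frac12$ given by

$$\omega_1\le j-1+h(\rho);\qquad\omega_2\le j-1+h(\rho);\qquad\max\{\omega_1,\omega_2\}\le j-1+h(\rho c_j).$$

Add the two rectangles in the plane $\omega_3=m/2$ given by

$$\omega_1\ge m\,h(B+\tfrac12);\qquad\omega_2\ge m\,h(B'+\tfrac12).$$

Suppose that the record is consistent, and let $X_j,Y_j$ be the weight quotients of $(a^{j-1},a^j)$. Formula (4) at $\lambda=\frac12$, for these pairs and for $(a^0,a^m)$, gives

$$X_j,Y_j>\rho,\qquad\max\{X_j,Y_j\}>\rho c_j,\qquad\prod_jX_j<B+\tfrac12,\qquad\prod_jY_j<B'+\tfrac12 .$$

Let $J=\{j:X_j>\rho c_j\}$. Since $\rho^m\ge1-1/(4C)$,

$$\rho^m\prod_{j\in J}c_j<B+\tfrac12\le\rho^m(B+1).$$

Hence $\prod_{j\in J}c_j\le B$, and likewise $\prod_{j\notin J}c_j\le B'$. The two products multiply to $BB'$, so $J$ is a solution.

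Conversely, given a solution, give $a^l$ the weight $(P_l,P'_l,1)$. Consider a point $\omega$ of the hull with coefficients $\lambda_l$, and put $W=\sum_l\lambda_lP_l$. Since $P_l$ is nondecreasing,

$$P_l(l-j+1)\ge P_j(l-j+1),\qquad P_l(j-l)\le P_{j-1}(j-l)\qquad\text{for all }l .$$

If $\omega_3=j-\frac12$, averaging gives $W(\omega_1-j+1)\ge P_j/2$ and $W(j-\omega_1)\le P_{j-1}/2$. Thus $\omega_1\ge j-1+h(P_j/P_{j-1})$.

If $\omega_3=m/2$, then $1\le P_l\le B$ gives $W\omega_1\le Bm/2$ and $W(m-\omega_1)\ge m/2$. Thus $\omega_1\le m\,h(B)$.

The same bounds hold for $\omega_2$ with $P'$ and $B'$. The quotients $P_j/P_{j-1}$ and $P'_j/P'_{j-1}$ are $1$ and $c_j$ in some order, so the hull misses every rectangle. ⋄

Recognizing a completely specified set needs a further idea, because one set must now accommodate either choice for each $j$. We use the two representations

$$(x/y,\ y,\ x)\qquad\text{and}\qquad(y,\ x/y,\ x)$$

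of the surface $\omega_3=\omega_1\omega_2$. They have the same image, but the varying denominator belongs to different ratios. A twofold ambiguity of this kind is known for pairs of two-slit cameras [9].

**Theorem 5.** Fix $p\ge3$. Let a compact set $S\subset\mathbb R^p$ be given as a finite union of sets, each defined by polynomial inequalities of degree at most two with rational coefficients. It is NP-hard to distinguish $S\in\mathcal C_p$ from $S\notin\mathcal L_p$.

**Proof.** *Construction.* For $1\le j\le m$ we use the local notation

$$(s,t,z)=\omega-a^{j-1},\qquad c=c_j,\qquad F(s,t)=\frac{s+t+(c-1)st}{c+1}.$$

Let $S=S_1\cup\dots\cup S_{m+1}$. Every piece is subject to

$$\omega_1\le2B\omega_3,\qquad\omega_2\le2B'\omega_3,\tag{5}$$

and the remaining constraints are

$$\begin{aligned}S_j\ (j\le m):&\quad0\le z\le1,\quad z\le s,\quad z\le t,\quad z\le F(s,t);\\ S_{m+1}:&\quad m\le\omega_3\le m+1,\quad\omega_1,\omega_2\ge m+(m+2)(\omega_3-m).\end{aligned}$$

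This description has polynomial size. The set $S$ is compact, and it contains $a^0,\dots,a^m$ and $a^{m+1}=(2m+2,2m+2,m+1)$.

*If $S\in\mathcal L_3$, there is a solution.* Take members of $\mathcal P_3$ converging to $S$. In them choose points converging to $a^0,\dots,a^{m+1}$, with weights as in (1). Pass to a subsequence on which all weight quotients converge in $[0,\infty]$. Denote the limits by $X_j,Y_j$ for $(a^{j-1},a^j)$ and by $X_*,Y_*$ for $(a^0,a^{m+1})$.

For $0<\lambda<1$, the corresponding points (4) lie in $S$, where $g_0=0$ and $g_\infty=1$. For the $j$th pair they lie in $S_j$. Its linear lower bounds give $g_{X_j}(\lambda),g_{Y_j}(\lambda)\ge\lambda$, so $X_j,Y_j\ge1$.

For the pair $(a^0,a^{m+1})$, (5) gives $g_{X_*}(\lambda)\le B\lambda$. Letting $\lambda\to0$ yields $X_*\le B$, and likewise $Y_*\le B'$. Weight quotients multiply, so all the limits are finite and

$$\prod_{j\le m}X_j\le B,\qquad\prod_{j\le m}Y_j\le B'.\tag{6}$$

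For $j\le m$, divide $\lambda\le F(g_{X_j}(\lambda),g_{Y_j}(\lambda))$ by $\lambda$ and let $\lambda\to0$. This gives $X_j+Y_j\ge c_j+1$, and hence

$$X_jY_j\ge c_j+(X_j-1)(Y_j-1)\ge c_j .$$

Since $\prod_jc_j=BB'$, equality holds here and in (6). Thus $\{X_j,Y_j\}=\{1,c_j\}$ and $\prod_{j\le m}X_j=B$, which gives a solution.

*If there is a solution $J$, then $S\in\mathcal C_3$.* For $j\le m$ put

$$E_j=\{\omega:\ 0\le s,t\le1,\ \ z=F(s,t)\le\min\{s,t\}\},$$

and let $E_{m+1}$ be the segment $[a^m,a^{m+1}]$. Give their points the weights $(X,Y,1)$, where

$$(X,Y)=\begin{cases}\bigl(P_{j-1}(1+(c-1)t),\ P'_{j-1}\bigr)&\text{on }E_j,\ j\in J,\\ \bigl(P_{j-1},\ P'_{j-1}(1+(c-1)s)\bigr)&\text{on }E_j,\ j\le m,\ j\notin J,\\ (B,B')&\text{on }E_{m+1}.\end{cases}$$

Let $K_0$ be the convex hull of the resulting generators

$$(u,X,v,Y,\omega_3)=(X\omega_1,X,Y\omega_2,Y,\omega_3).$$

It is compact. Put $r=(u/X,v/Y,\omega_3)$, and write $\omega$ for the value of $r$. We first prove $r(K_0)\subseteq S$ by checking linear inequalities at the generators.

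Every generator satisfies $0\le\omega_3\le\omega_i\le2\omega_3$ for $i=1,2$. Indeed, $E_1$ is a diagonal segment because $c_1=1$. On $E_j$ with $2\le j\le m$ we have $\omega_i\le j\le2(j-1)$, and on $E_{m+1}$ it suffices to check the endpoints. Hence on $K_0$,

$$1\le X\le B,\qquad1\le Y\le B',\qquad0\le u\le2B\omega_3,\qquad0\le v\le2B'\omega_3.\tag{7}$$

In particular, (5) holds on $r(K_0)$.

Fix $j\le m$. By symmetry assume $j\in J$. Use the local notation for this $j$ on all of $K_0$, and put

$$\xi=\frac X{P_{j-1}},\qquad\eta=\frac Y{P'_{j-1}},\qquad\mu(\sigma)=\frac{1+(c^2-1)\sigma}{1+(c-1)\sigma}.$$

The function $\mu$ is nondecreasing on $[0,1]$, with values in $[1,c]$. Let $\sigma,\tau\in[0,1]$ and $\gamma=1+(c-1)\sigma$, so that $(c+1)F(\sigma,\tau)=\sigma+\gamma\tau$. We claim that on $K_0$,

$$\xi(s-\sigma)\ge\mu(\sigma)(z-\sigma),\qquad\eta(t-\tau)\ge z-\tau,\tag{8}$$

$$\xi(s-\sigma)+\gamma\eta(t-\tau)\ge(c+1)\bigl(z-F(\sigma,\tau)\bigr).\tag{9}$$

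These inequalities are affine in $(u,X,v,Y,\omega_3)$. There are three kinds of generators to check.

(a) On $E_l$ with $l<j$, we have $z\le s,t\le0$ and $\xi,\eta\le1$. Thus $\xi(s-\sigma)\ge z-\sigma$ and $\eta(t-\tau)\ge z-\tau$. This gives (8), and the left side of (9) exceeds the right by at least $(\gamma-c)z\ge0$.

(b) On $E_l$ with $l>j$, we have $s,t\ge z\ge1$, $\xi\ge c$ and $\eta\ge1$. Thus $\xi(s-\sigma)\ge c(z-\sigma)$ and $\eta(t-\tau)\ge z-\tau$. This gives (8), and the excess in (9) is at least $(\gamma-1)(z-1)\ge0$.

(c) On $E_j$, we have $\xi=1+(c-1)t$, $\eta=1$ and $z=F(s,t)$. Then (9) is an identity, and the second part of (8) says $t\ge z$. Also $\xi\,(1+(c-1)s)=1+(c^2-1)z$. Since $s\ge z$ and the fraction below increases with $s$,

$$\xi(s-\sigma)=\bigl(1+(c^2-1)z\bigr)\frac{s-\sigma}{1+(c-1)s}\ge\mu(z)(z-\sigma)\ge\mu(\sigma)(z-\sigma).$$

This proves the claim. Now take a point of $K_0$ with $0\le z\le1$. Choosing $\sigma=\tau=z$ in (8) gives $s,t\ge z$. If $s,t\le1$, choosing $(\sigma,\tau)=(s,t)$ in (9) gives $z\le F(s,t)$. Otherwise $F(s,t)\ge F(1,z)\ge z$, because $F$ is symmetric and increasing on $[0,\infty)^2$. So the image of the point lies in $S_j$.

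For the last piece, consider

$$X(\omega_1-m)\ge B(m+2)(\omega_3-m).$$

This is an equality on $E_{m+1}$. It holds at the other generators because $\omega_3\le\omega_1\le m$ and $X\le B$ there. Together with its counterpart for $\omega_2$ and with (7), it shows that points of $K_0$ with $\omega_3\ge m$ map into $S_{m+1}$. Hence $r(K_0)\subseteq S$.

It remains to fill out $S$. Let $K$ consist of all $(u',X',v',Y',\omega_3)$ for which some $(u,X,v,Y,\omega_3)\in K_0$ satisfies

$$u\le u'\le2B\omega_3,\qquad1\le X'\le X,\qquad v\le v'\le2B'\omega_3,\qquad1\le Y'\le Y .$$

This set is compact and convex. By (7), $r(K)$ consists exactly of the points obtained from $r(K_0)$ by increasing $\omega_1$ and $\omega_2$ subject to (5). Such increases preserve $S$, so $r(K)\subseteq S$.

Conversely, every point of $S_j$ is obtained in this way from a point of $E_j$. This is clear for $j=m+1$. For $j\le m$, put $s'=\min\{s,1\}$ and $t'=\min\{t,1\}$. Then $F(z,z)\le z\le F(s',t')$. So $F=z$ at some point of the segment from $(z,z)$ to $(s',t')$, and this gives the required point of $E_j$. Therefore $r(K)=S$. ⋄

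## 4. Examples

Fix $m\ge1$. Let $U:[0,1]\to[0,1]$ be the continuous piecewise linear function with $U(0)=0$ that has slope $1/2$ on the first two thirds, and slope $2$ on the last third, of each interval $[(j-1)/m,j/m]$. Then $U(j/m)=j/m$ and $0\le x-U(x)\le1/3$. Define the sawtooth polygon

$$T_m=\{\omega:\ 0\le\omega_1\le1,\ \ 0\le\omega_2\le U(\omega_1)\}.$$

The apex $o$ of a step in $T_m$ is interior to the unit square. If the quadrant is free, it avoids $(0,0)$, $(1,0)$ and $(1,1)$. It therefore opens to the northwest, with $o_2>U(o_1)$, and $b<o<a$ coordinatewise. The slopes of $U$ give

$$\operatorname{slope}(o,b)>\tfrac12,\qquad\operatorname{slope}(a,o)<2,\qquad\kappa>\tfrac14.\tag{10}$$

**Example 1.** We have $T_m\in\mathcal P_2$ and $\Lambda(T_m)=4^m$.

To see this, cut $T_m$ by vertical lines through its $m$ reflex vertices. Number the convex pieces $0,\dots,m$ from the left. List the vertices of piece $j$ with weight $4^j$, listing shared vertices twice. The weighted hull contains every piece.

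A step within one piece satisfies (2), by Lemma 1 and the convexity of the piece. A step between different pieces has $\theta(b)/\theta(a)\le1/4$, so it satisfies (2) by (10). Since (Q) holds, the hull equals $T_m$, and $\Lambda(T_m)\le4^m$.

For the reverse inequality, descend through the points $(j/m,j/m)$, using apexes just above the reflex vertices. The gain of each of the $m$ steps tends to $1/4$.

The next theorem shows that cutting off a small corner can take such a polygon out of $\mathcal L_2$, and that only long chains detect this.

**Theorem 6.** For every $k\ge1$ there is a polygon $S\notin\mathcal L_2$ satisfying (Q) in which every closed chain with at most $k$ steps has gain greater than $1$. Moreover, any $k$ points of $S$ lie in a member of $\mathcal P_2$ contained in $S$.

**Proof.** Put $\delta=1/(3(4^k+1))$, choose $m$ with $2^m\ge16/\delta^2$, and let

$$S=T_m\cap\{\omega_1-\omega_2\le1-\delta\}.$$

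This polygon satisfies (Q).

Step from $(0,0)$ to $(1,1)$ through the southeast quadrant with apex $(1-\delta/4,\delta/4)$. The gain is less than $16/\delta^2$. For $j=m,\dots,1$, step from $(j,j)/m$ to $(j-1,j-1)/m$ through the northwest quadrant with apex $(j-\frac13,j-\frac12)/m$. Each of these gains is $1/2$. All the quadrants are free, and the total gain is less than $1$. By Theorem 2, $S\notin\mathcal L_2$.

There are two kinds of steps in $S$ through free quadrants.

- A northwest quadrant gives $b<o<a$ and (10). If both endpoints satisfy $\omega_1-\omega_2\ge1/3$, then $\kappa>1$, because $o_1-o_2<1/3$.
- A southeast quadrant gives $a<o<b$ and $o_1-o_2>1-\delta$. Hence $\operatorname{slope}(a,o)<1<\operatorname{slope}(o,b)$, and $\kappa>1$. Also $o_1>1-\delta$ and $o_2<\delta$. So if $b_2>1/3$ or $a_1<2/3$, then $\kappa>(1/3-\delta)/\delta=4^k$.

Consider a closed chain with at most $k$ steps. If all its points satisfy $\omega_1-\omega_2\ge1/3$, every gain exceeds $1$. Otherwise its highest point has $\omega_2>1/3$, or its leftmost point has $\omega_1<2/3$. The highest point is entered by a step of the second kind, and the leftmost point is left by one. So the total gain exceeds $4^k4^{-(k-1)}>1$.

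Finally, let $V\subseteq S$ have at most $k$ points. Let $\theta(b)$ be the infimum of the gains of the chains of $S$ that use only points of $V$ and end at $b$. Deleting a simple closed subchain lowers the gain, so $\theta(b)\ge4^{-(k-1)}$. As in the proof of Theorem 2(ii), (2) holds for all free quadrants. Hence $V\subseteq H(V,\theta)\subseteq S$. ⋄

## 5. Application in education investment

The investment model of [1] evaluates an allocation $x$ by homogeneous linear ratios. Every weighted hull is the image of such a model with the whole budget invested. Our criterion can therefore test reported outcomes when the coefficients and the number of projects are unknown.

Suppose that a model with two ratios attains $(1,1)$ and $(7,7)$, but attains no point of

$$[1,3]\times[2,7],\qquad[1,6]\times[5,7],\qquad[5,7]\times[1,3].$$

Each rectangle has one available quadrant. The apexes are $(3,2)$, $(6,5)$ and $(5,3)$, and (2) becomes

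$$\tfrac52<\theta(7,7)/\theta(1,1)<4 .$$

So the report is consistent. The quotient $3$ gives the model

$$r(x)=\left(\frac{x_1+21x_2}{x_1+3x_2},\ \frac{x_1+7x_2}{x_1+x_2}\right),\qquad x\ge0,\quad x_1+x_2=1 .$$

No model consistent with the report attains $(4,4)$. Otherwise the closed chain

$$(1,1)\to(7,7)\to(4,4)\to(1,1)$$

would have gain $4\cdot\frac14\cdot\frac14<1$. Monotone connectedness alone cannot exclude this outcome, since the staircase through $(1,1),(4,1),(4,4),(7,4),(7,7)$ avoids all three rectangles.

## 6. Conclusions

For two linear ratios, products of slopes determine which compact sets are images of compact convex sets and which are limits of images of polytopes. Finite rational records can be tested in polynomial time for two ratios. From three ratios on, testing records is NP-hard, and so is recognizing members of $\mathcal C_p$ or $\mathcal L_p$ from a quadratic description.

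Two questions are left open. We have not characterized the exact polytope images $\mathcal P_2$ within $\mathcal C_2$. Also, Theorem 5 uses curved boundaries and binary-encoded numbers, so it does not settle recognition for polyhedral sets or for inputs with small coefficients.
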